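# Full-Step Natural Policy Gradient Can Stall for Polynomially Many Iterations: A Lower Bound for Markovian Jump Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact natural policy gradient (NPG) method converges linearly on the quadratic control problem for Markovian jump linear systems (MJLS). At the largest constant step size allowed by the theorem of Jansch-Porto, Hu and Dullerud, the guarantee is $O(\kappa H\log(1/\epsilon))$ iterations. Here $\kappa$ measures the conditioning of the control cost and $H$ is the distribution mismatch coefficient. We show that, at this step size, a polynomial dependence on $H$ cannot be avoided. For every large $m$ we construct an MJLS with $\kappa\le m/(m-1)$ whose dimensions and mismatch coefficient are polynomial in $m$. Its optimal cost is at most $1/m$ of the initial cost, yet $m$ exact NPG iterations remove at most a fraction $1/m$ of the initial cost. The same lower bound holds for policy iteration. The resulting exponent of $H$ is a small absolute constant, which we do not compute.

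## 1. Introduction

Linear quadratic problems are a standard benchmark for policy-based reinforcement learning (Fazel et al., 2018). Jansch-Porto et al. (2020a) proposed MJLS as the corresponding benchmark for Markov decision processes (MDPs) with mixed continuous and discrete states. They implemented a model-free NPG method and proved that its population dynamics converge linearly.

Their iteration bound is a product of two factors. The condition number $\kappa$ is expected, since it already appears for gradient descent on a quadratic function. The mismatch coefficient $H$ is more puzzling. It depends on the initial distribution, whereas the exact NPG iterates for a given step size do not. Moreover, when $\kappa$ is close to one, NPG with the largest allowed step is close to Newton's method for the coupled Riccati equations. One might therefore expect that $H$ can be replaced by a power of $\log H$.

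We prove that it cannot. At that step size, the worst-case number of iterations needed to halve the optimality gap is $H^{\Theta(1)}$, even if $\kappa\le2$ and the modes are independent and uniform. The dimensions of our examples grow polynomially with the number of stalled iterations. We make no claim about shorter steps or about a fixed dimension.

Each mode of the example acts as a timer. One of its states keeps a nearly constant value until a prescribed iteration, and then this value falls. A mode can be kept from converging if its cost is lowered slightly, in a suitable direction, at every iteration. Random jumps let every mode use the falling values of the other modes for this purpose, so the timers sustain one another.

**Related work.** Bounds linear in the mismatch coefficient were proved for time-invariant systems by Fazel et al. (2018), and for MJLS by Jansch-Porto et al. (2020a,b,c). These are the closest earlier results, and we know of no earlier lower bound that is polynomial in $H$ at bounded $\kappa$. Iteration lower bounds for finite MDPs are given by Li et al. (2021), Johnson et al. (2023), Barua and Khodadadian (2026), and Zhong and Ye (2026). Their instances are not linear quadratic. The control lower bounds of Ziemann et al. (2022) and Tsiamis et al. (2022) are statistical, while our gradients are exact.

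Several tools in the proof are classical. Lemma 2 is a version of Wilson's (1972) Newton iteration for spectral factorization. We use a thin sector to produce an analytic function with a large real part and a small imaginary part, as in the theory of conjugate functions (Zygmund, 1959). The summability estimate in Appendix B.4 is modeled on Kato (1966). The use of the zeta function to invert a convolution follows Wiener (1932).

## 2. Background and Preliminaries

### 2.1 Notation

The conjugate transpose of $X$ is $X^{\mathsf H}$. For $Y\succ0$, the notation $X=(1\pm\epsilon)Y$ means $(1-\epsilon)Y\preceq X\preceq(1+\epsilon)Y$. For a matrix function $Z$ on the unit circle, $\int Z$ is its mean, and $[Z]_+$ is the part of its Fourier series with strictly positive powers of $z$. Power series act on sequences with $z$ as the unit delay. We write $\langle s\rangle=\max(1,|s|)$.

We use the matrix Fejér–Riesz theorem (Rosenblum, 1968) in the following form. A matrix trigonometric polynomial of degree at most $N$ that has real coefficients and is positive definite on the circle equals $F^{\mathsf H}F$. Here $F$ is a real polynomial of degree at most $N$ that is invertible on the closed unit disc.

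### 2.2 Markovian Jump Linear Systems

Consider $x_{t+1}=A_{\omega_t}x_t+B_{\omega_t}u_t$ with $x_t\in\mathbb R^d$ and $u_t\in\mathbb R^k$. The observed mode $\omega_t$ is a Markov chain on $\{1,\dots,n_s\}$ with transition probabilities $p_{ij}$ and initial law $\rho$. The gain $\hat K=(K_i)$ applies $u_t=-K_{\omega_t}x_t$ and has cost

$$C(\hat K)=\mathbb E\sum_{t\ge0}\gamma^t\big(x_t^TQ_{\omega_t}x_t+u_t^TR_{\omega_t}u_t\big),\qquad Q_i,R_i\succ0.$$

Let $\mathcal K$ be the set of gains that stabilize the $\sqrt\gamma$-scaled system in mean square. Put $\mathcal E_i(P)=\sum_jp_{ij}P_j$. A gain lies in $\mathcal K$ if and only if

$$P_i=Q_i+K_i^TR_iK_i+\gamma(A_i-B_iK_i)^T\mathcal E_i(P)(A_i-B_iK_i)\tag{1}$$

has a positive definite solution. The solution is then unique and gives the value function. The optimal gain $\hat K^*$ minimizes every $P_i$ over $\mathcal K$ in the semidefinite order (Costa et al., 2006).

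### 2.3 A Brief Review of NPG for MJLS

Define $D_i=R_i+\gamma B_i^T\mathcal E_i(P)B_i$ and $L_i=D_iK_i-\gamma B_i^T\mathcal E_i(P)A_i$. Taking the action $-K_ix+b$ once and then following $\hat K$ costs

$$x^TP_ix+b^TD_ib-2b^TL_ix.\tag{2}$$

The population dynamics of NPG and of policy iteration (Hewer, 1971) are, respectively,

$$K_i\leftarrow K_i-2\tilde\eta L_i,\qquad K_i\leftarrow K_i-D_i^{-1}L_i.$$

The scaled step size $\tilde\eta$ absorbs the exploration variance, which has no other effect on the exact iterates.

Let $\hat Q,\hat R,\hat B$ be the block diagonal matrices formed from the $Q_i,R_i,B_i$. Let $\mu=\min_i\rho_i\,\sigma_{\min}(\mathbb E x_0x_0^T)$, and let $\chi_*$ be block diagonal with blocks $\sum_t\gamma^t\mathbb E[x_tx_t^T\mathbf 1_{\omega_t=i}]$ under $\hat K^*$. Set

$$H=\frac{\|\chi_*\|}{\mu},\qquad \eta_{\max}=\frac12\Big(\|\hat R\|+\frac{\gamma\|\hat B\|^2C(\hat K^0)}{\mu}\Big)^{-1},\qquad \kappa=\frac1{2\eta_{\max}\sigma_{\min}(\hat R)}.$$

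The theorem of Jansch-Porto et al. (2020a, Appendix A.2) allows constant steps $\tilde\eta\le\eta_{\max}$. Its bound is strongest at $\tilde\eta=\eta_{\max}$, where it reads

$$C(\hat K^n)-C(\hat K^*)\le\Big(1-\frac1{\kappa H}\Big)^n\big(C(\hat K^0)-C(\hat K^*)\big).\tag{3}$$

## 3. A Lower Bound for Policy Learning of MJLS

### 3.1 Main Result

**Theorem 1.** *There are absolute constants $c_0,m_0$ with the following property. For every $\gamma\in(0,1)$ and integer $m\ge m_0$, there are an MJLS with $p_{ij}=\rho_i=1/n_s$ and a gain $\hat K^0\in\mathcal K$ such that:*

1. *The quantities $n_s$, $k$, $d$, $H$, $C(\hat K^0)/\mu$ and $1/\sigma_{\min}(\hat Q)$ are at most $m^{c_0}$.*
2. *$\eta_{\max}=1/2$ and $\kappa\le m/(m-1)$.*
3. *The exact NPG iterates with $\tilde\eta=\eta_{\max}$ satisfy*
$$C(\hat K^n)\ge(1-1/m)\,C(\hat K^0)\quad(0\le n\le m),\qquad\text{while}\quad C(\hat K^*)\le C(\hat K^0)/m.$$

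*The same statement holds, on another instance, for policy iteration.*

For any large $H_0$, the theorem gives an instance with $\kappa\le2$ and $H\le H_0$ on which halving the gap takes more than $\lfloor H_0^{1/c_0}\rfloor$ iterations. By (3), $O(H_0)$ iterations suffice on all such instances. In particular, no guarantee at this step size can be polynomial in $\kappa$ and only polylogarithmic in the quantities of item 1.

The proof has three steps.

1. Describe one NPG step inside a single mode (Lemma 2).
2. Show that timers can generate any slowly decreasing cost (Lemma 3), and that a slowly decreasing cost can generate a timer (Lemma 4).
3. Couple the modes so that both statements hold at once (Section 4).

### 3.2 Population Dynamics Within One Mode

Consider an undiscounted time-invariant system with state $x_t=(u_{t-1},\dots,u_{t-N},f_t)$. We call the stored inputs the *register*. The scalar $f_t$ satisfies $f_{t+1}=rf_t$ with $0<r<1$. The stage cost is $q\|x_t\|^2+\|(Eu)_t\|^2$, where $E$ is a real matrix polynomial of degree at most $N$.

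A gain is a pair $(T,y)$, where $T$ is a real polynomial of degree at most $N$ with $T(0)=I$, and $y\in\mathbb R^k$. It chooses $u_t$ so that $(Tu)_t=-yf_t$. The matrices $D$ and $L$ are defined by (2).

**Lemma 2.** *Suppose $T$ is invertible on the closed unit disc. Put $\Gamma=E^{\mathsf H}E+qNI$ and $Z=T^{-\mathsf H}\Gamma T^{-1}$. Then the gain is stabilizing and $D=\int Z$. The update $K\leftarrow K-hL$ replaces $(T,y)$ by*

$$\Big((I+h[Z]_+)T,\quad y-h\big(D+[Z]_+(r)^T\big)y\Big).$$

*The state with an empty register and $f=1$ has value*

$$\frac{q+y^T\big(D+[Z]_+(r)+[Z]_+(r)^T\big)y}{1-r^2}.$$

**Proof.** Stability follows from the invertibility of $T$. Start with an empty register, and add a finitely supported sequence $b$ to the actions. With $\mathbf y=(r^tf_0y)_{t\ge0}$, we have $u=T^{-1}(b-\mathbf y)$. Computing the total cost by Parseval's identity and by telescoping (2) gives

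$$\frac{qf_0^2}{1-r^2}+\langle b-\mathbf y,Z(b-\mathbf y)\rangle=x_0^TPx_0+\sum_t\big(b_t^TDb_t-2b_t^TLx_t\big).$$

Let $L(z)$ be the polynomial, with $L(0)=0$, formed from the register columns of $L$. Taking $f_0=0$ yields $Z=D-LT^{-1}-(LT^{-1})^{\mathsf H}$. Hence $D=\int Z$ and $L(z)=-[Z]_+T$.

Next take $f_0=1$ and $b$ supported at time zero. The terms linear in $b$ show that the last column of $L$ is $(Z\mathbf y)_0=(D+[Z]_+(r)^T)y$. Taking $b=0$ gives the value. ∎

We will read this lemma backwards. If $h=1$ and $D=I$, the step $T\mapsto MT$ is produced by the cost $T^{\mathsf H}(M+M^{\mathsf H}-I)T$.

### 3.3 Timers

The profile of a timer is

$$v(x)=\Big(\frac{2^x}{\sinh 2^x}\Big)^2,$$

which decreases from $1$ to $0$. A timer of *type* $(p,\tau)$ has value close to $v(n-p+\tau)$ at iteration $n$.

**Lemma 3.** *There are a finite set $\mathcal F\subset[0,1)$ and constants $\nu_0,C_1>0$ such that the following holds for large $m$. For integers $-m\le p\le2m$, $0\le n\le m$, and for $\tau\in\mathcal F$, suppose*

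$$|V_{p,\tau}(n)-v(n-p+\tau)|\le m^{-6}.\tag{4}$$

*Let $\Delta_0,\dots,\Delta_{m-1}\succ0$ satisfy*

$$e^{-\nu_0}\Delta_n\preceq\Delta_{n+1}\preceq e^{\nu_0}\Delta_n,\qquad \Delta_n\preceq m^3\Delta_{n'}\quad\text{for all }n,n'.\tag{5}$$

*Then there are matrices $0\prec G_{p,\tau}\preceq C_1m^3\Delta_0$ such that*

$$\sum_{p,\tau}\big(V_{p,\tau}(n)-V_{p,\tau}(n+1)\big)G_{p,\tau}=\Delta_n,\qquad \sum_{p,\tau}V_{p,\tau}(m)G_{p,\tau}\preceq C_1\Delta_{m-1}.$$

*Each $G_{p,\tau}$ is a real linear combination of the $\Delta_n$, with coefficients that depend only on the numbers $V_{p,\tau}(n)$.*

**Lemma 4.** *For all $\nu_0,\epsilon_0>0$ there are $\theta\in(0,1/2)$ and $c>0$ such that the following holds for large $m$, with $\Theta=m^c$ and $k=4m+2$. For each integer $p\in[-m,2m]$ and each $\tau\in[0,1)$, there are $k\times k$ functions $\mathcal T_0(s),\dots,\mathcal T_{m+1}(s)$ that are holomorphic in the sector $|\arg s|<2\theta$ and real for $s>0$. Put*

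$$\mathcal M_n=\mathcal T_{n+1}\mathcal T_n^{-1},\qquad\mathcal G_n=\mathcal T_n^{\mathsf H}(\mathcal M_n+\mathcal M_n^{\mathsf H}-I)\mathcal T_n,\qquad\mathcal D_n=\mathcal G_n-\mathcal G_{n+1}.$$

*Throughout the sector, and for all indices where these are defined:*

(i) *$\|\mathcal T_n^{\pm1}\|\le\Theta$, $\;\|\mathcal T_n-I\|\le\Theta/\langle s\rangle$, and $\mathcal G_n\succeq I/\Theta$.*

(ii) *$\Theta^{-1}\min(|s|,|s|^{-1})I\preceq\mathcal D_n\preceq\epsilon_0\mathcal G_{n+1}$. Also $e^{-\nu_0/2}\mathcal D_n\preceq\mathcal D_{n+1}\preceq e^{\nu_0/2}\mathcal D_n$ and $\mathcal D_n\preceq cm^2\mathcal D_{n'}$.*

(iii) *There are real matrices $\mathcal M_n^\circ$ with $\|\mathcal M_n(s)-\mathcal M_n^\circ\|\le\Theta s$ for $0<s\le1/\Theta$. The recursion $y^\circ_{n+1}=(I-\mathcal M_n^{\circ T})y^\circ_n$ has transition matrices of norm at most $\Theta$. It has a solution with $\|y_0^\circ\|\le\Theta$ and*

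$$\big|y_n^{\circ T}(\mathcal M_n^\circ+\mathcal M_n^{\circ T}-I)y_n^\circ-v(n-p+\tau)\big|\le m^{-6}/2.$$

These lemmas are proved in Appendices A and B.

## 4. Construction of the Hard Instance

We now prove Theorem 1. Take $\mathcal F,\nu_0,C_1$ from Lemma 3. Apply Lemma 4, with $\epsilon_0=1/(8C_1)$, to every type $(p,\tau)$ with $\tau\in\mathcal F$.

Choose $s_-,\delta,\delta',1/s_+$, in this order, as negative powers of $m$. Each exponent is a constant whose magnitude is sufficiently large in terms of the preceding ones. The notation $O^*(\cdot)$ hides a power of $m$ that does not depend on these four choices. Put

$$d_n=1-\delta-n\delta'.$$

Let $h_n=1$ for NPG, and let $h_n=1/d_n$ for policy iteration.

### 4.1 Prescribing the Iterates

Define $r$ by $s_+(1-r)^\theta=s_-$, and substitute

$$s=s(z)=s_+(1-rz)^\theta.$$

This maps $|z|<1/r$ into the sector. On the closed unit disc, $|s|\ge s_-$. We also have

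$$s(0)=s_+,\qquad s(r)\le2s_-,\qquad \int\langle s\rangle^{-1}=O(1/s_+).$$

Fix a type. The $j$th Taylor coefficient of $\mathcal T_n(s(z))$ has norm at most $\Theta r^j$. Truncate at a degree $N=m^{O(1)}$ for which the tail is at most $1/s_+$, and replace the constant term by $I$. Call the result $T_n$. By Lemma 4(i), on the closed disc,

$$T_n=\mathcal T_n+O^*(1/s_+),\qquad T_n^{\pm1}=O^*(1).$$

Set

$$M_n=T_{n+1}T_n^{-1},\qquad Z_n=d_nI+h_n^{-1}(M_n+M_n^{\mathsf H}-2I),\qquad\Gamma_n=T_n^{\mathsf H}Z_nT_n.$$

Then $\Gamma_n$ is a trigonometric polynomial of degree at most $N$ with real coefficients. Since $M_n(0)=I$,

$$\int Z_n=d_nI,\qquad I+h_n[Z_n]_+=M_n.\tag{6}$$

Lemma 4(i) also gives

$$\Gamma_n=\mathcal G_n+(d_n-1)I+O^*\big(\delta/\langle s\rangle+1/s_+\big).\tag{7}$$

We have $\mathcal D_n\succeq s_-I/(\Theta\langle s\rangle)$. The order of the parameter choices therefore implies

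$$\Delta_n:=\Gamma_n-\Gamma_{n+1}=(1\pm o(1))(\mathcal D_n+\delta'I).\tag{8}$$

Thus (5) holds at every point of the circle.

Finally, put

$$y_0=\sqrt{1-r^2}\,y_0^\circ,\qquad y_{n+1}=\big((2-h_nd_n)I-M_n(r)^T\big)y_n,$$

$$V_{p,\tau}(n)=\frac{y_n^T\big(d_nI+h_n^{-1}(M_n(r)+M_n(r)^T-2I)\big)y_n}{1-r^2}.\tag{9}$$

The matrices in these formulas differ by $O^*(s_-)$ from those in Lemma 4(iii). The bound on the transition matrices and variation of constants show that the values also differ by $O^*(s_-)$. Hence (4) holds.

The numbers $V_{p,\tau}(n)$ are now fixed, before any coupling has been chosen.

### 4.2 Coupling the Modes

Let $q=\delta'(1-r^2)/N$ and $\bar V_{p,\tau}(n)=V_{p,\tau}(n)+q/(1-r^2)$. For each type, apply Lemma 3 pointwise to its sequence (8). The resulting $G_{p,\tau}$ are positive definite trigonometric polynomials with real coefficients. Define

$$\Gamma_\infty=\Gamma_m-qNI-\sum_{p,\tau}\bar V_{p,\tau}(m)G_{p,\tau}.$$

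By telescoping,

$$\Gamma_n=\Gamma_\infty+qNI+\sum_{p,\tau}\bar V_{p,\tau}(n)G_{p,\tau}\qquad(0\le n\le m).\tag{10}$$

Equations (7) and (8), the bounds in Lemma 3, and the choice of $\epsilon_0$ give

$$\Gamma_\infty\succeq\tfrac12\mathcal G_m\succeq\frac{I}{2\Theta},\qquad \Gamma_\infty=d_0I+O^*\big(\langle s\rangle^{-1}+\delta'\big).\tag{11}$$

Create $k+1$ modes of each type, so that $n_s=O(m^2)$. For a mode $i$, use the matrices just constructed for its type. Apply the Fejér–Riesz theorem to write $\Gamma_\infty=F_i^{\mathsf H}F_i$, and factor each $G_{p,\tau}$ in the same way. Assign the $k$ rows of the latter factor to $k$ modes of type $(p,\tau)$ other than $i$. Let $e_{ij}(z)$ be the row assigned to mode $j$, or zero if none is assigned.

The state has one block for each mode $i$, consisting of a register and a scalar $f_i$. In mode $i$, all filters read past inputs from register $i$. The transition does the following:

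- It pushes $u$ into register $i$ and replaces $f_i$ by $rf_i$.
- For $j\ne i$, it empties register $j$ and sets $f_j=(e_{ij}u)_t$.
- It multiplies the resulting state by $\sqrt{n_s/\gamma}$.

The stage cost is $(q/n_s)\|x\|^2+\|(F_iu)_t\|^2$. The modes are independent and uniform.

The change of input $u'=F_i(0)^{-1}(F_iu)_t$ adds a fixed linear function of the state to $u$. It removes the cross term and gives the form of Section 2.2, with $R_i=F_i(0)^TF_i(0)$. It translates the gains and, by (2), leaves $P_i,D_i,L_i$ unchanged. We may therefore keep working with $u$.

Let $\hat K^n$ use, in each mode, the pair $(T_n,y_n)$ of its type on its own block, and zero on the other blocks.

**Lemma 5.** *The gains $\hat K^0,\dots,\hat K^m$ lie in $\mathcal K$ and have $D_i=d_nI$. For $n<m$, they satisfy $K_i^{n+1}=K_i^n-h_nL_i(\hat K^n)$.*

**Proof.** Write $\bar V_j(n)$ for the number attached to the type of mode $j$. It is positive. Consider the system of Section 3.2 with stage cost

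$$q\|x_t\|^2+\|(F_iu)_t\|^2+\sum_j\bar V_j(n)|(e_{ij}u)_t|^2.$$

By (10), its function $\Gamma$ is $\Gamma_n$. Let $\Pi_i\succeq qI$ be its value matrix under $(T_n,y_n)$. By Lemma 2 and (9), the diagonal entry of $\Pi_i$ at $f_i$ is $\bar V_i(n)$.

Define $P_i$ as $(q/n_s)I$ plus $\Pi_i-qI$ on block $i$. Then

$$\bar P:=\sum_iP_i=\operatorname{diag}(\Pi_1,\dots,\Pi_{n_s}).$$

If $x_+$ is the next state before multiplication by $\sqrt{n_s/\gamma}$, its discounted expected value under these matrices is $x_+^T\bar Px_+$. Block $j\ne i$ contributes exactly $\bar V_j(n)|(e_{ij}u)_t|^2$. Thus the Lyapunov equations for the $\Pi_i$ imply (1), and $\hat K^n\in\mathcal K$.

The same calculation identifies $D_i$ and $L_i$ with those of the one-mode system. The columns of $L_i$ on other blocks vanish. Lemma 2 and (6) finish the proof. ∎

### 4.3 Step Size and Costs

Since $F_i^{-1}$ is holomorphic on the disc, Parseval's identity gives

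$$R_i^{-1}=F_i(0)^{-1}F_i(0)^{-T}\preceq\int\Gamma_\infty^{-1}.$$

By (11), the right side is $d_0^{-1}I+O^*(\delta')$. Lemma 5 also gives $R_i\preceq d_1I$. Therefore

$$\delta'I\preceq d_0I-R_i\preceq O^*(\delta')I.\tag{12}$$

Write $\bar P^n$ for $\bar P$ at $\hat K^n$, and let $\mathcal V$ be the sum of the ranges of the $B_i$. Choose state coordinates in which $\mathcal V$ is the first block and $\bar P^0=\operatorname{diag}(I,d^{-1}I)$. Both algorithms commute with this change of coordinates. Now

$$\operatorname{tr}\bar P^0\le n_sk+1,\qquad\gamma\|\hat B\|^2=n_s\max_i\|d_0I-R_i\|.$$

Fix a mode $j$ whose type has $p=2m$. Let $f$ represent the state with $f_j=1$ and all other original coordinates zero. Choose an initial distribution with

$$\mathbb Ex_0x_0^T=I+\Upsilon ff^T,\qquad\Upsilon>0.$$

Then $\mu=1/n_s$ and $C(\hat K)/\mu=\operatorname{tr}\bar P+\Upsilon f^T\bar Pf$. By (4),

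$$f^T\bar P^nf=1+O(m^{-6})\qquad(0\le n\le m).$$

Choose $\Upsilon$ so that

$$\|\hat R\|+\gamma\|\hat B\|^2C(\hat K^0)/\mu=1.$$

Since $1-\|\hat R\|\ge\delta$, estimate (12) and the choice of $\delta'$ give

$$m^6\operatorname{tr}\bar P^0\le\Upsilon\le2/\delta'.$$

We obtain $\eta_{\max}=1/2$, and (12) gives $\sigma_{\min}(\hat R)\ge1-1/m$. This proves item 2. By Lemma 5, the $\hat K^n$ are the iterates of the chosen algorithm. Their costs are

$$C(\hat K^n)=\mu\Upsilon\big(1+O(m^{-6})\big)\qquad(0\le n\le m).$$

The argument of Lemma 5 also applies to the gain $(I,0)$ in every mode, with all $\bar V_j=q/(1-r^2)$. Comparing $\hat K^*$ with this gain on $f$, and with $\hat K^0$ in the trace, yields

$$C(\hat K^*)\le\mu\Big(\operatorname{tr}\bar P^0+\frac{\Upsilon q}{1-r^2}\Big)\le2m^{-6}\mu\Upsilon.$$

This proves item 3.

The dimension $d=n_s(kN+1)$ and the ratio $C(\hat K^0)/\mu$ are polynomial in $m$. In the original coordinates, $\|\bar P^0\|=m^{O(1)}$. Indeed, a unit register state produces an input of the form $T_0^{-1}b$ with $\|b\|_2=m^{O(1)}$, all cost filters are polynomially bounded, and $\bar V_i(0)\le2$.

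Consequently $Q_i\succeq m^{-O(1)}\bar P^0$, a relation that does not depend on coordinates. In the new coordinates, $\sigma_{\min}(\hat Q)\ge m^{-O(1)}$. Finally,

$$H\le\frac{C(\hat K^*)}{\mu\,\sigma_{\min}(\hat Q)}=m^{O(1)}.$$

None of these exponents depends on $\gamma$. This proves item 1 and Theorem 1. ∎

## 5. Conclusion

At the largest step size allowed by the convergence theorem for MJLS, the factor $H$ can be improved at most to a smaller power of $H$. This holds with exact gradients, independent modes and $\kappa$ arbitrarily close to one, and policy iteration has the same limitation. The optimal exponent, the effect of shorter steps, and the case of fixed state dimension are not determined here.

---

# Supplementary Material

## Appendix A. Proof of Lemma 3

Let $g(x)=v(x)-v(x+1)$. This function decays exponentially in both directions. For $\operatorname{Re}\sigma>0$, the expansion $\sinh^{-2}X=4\sum_{j\ge1}je^{-2jX}$ gives

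$$\int_{\mathbb R}g(x)2^{\sigma x}dx=\frac{2^{-\sigma}(1-2^{-\sigma})}{\log2}\,\Gamma(\sigma+2)\,\zeta(\sigma+1),$$

where $\Gamma$ here is Euler's function. By continuity, the identity extends to the imaginary axis, with value $1$ at zero. The zeta function has no zeros on the line of real part one (Titchmarsh, 1986, Chapter III). Hence $\int g(x)e^{\mathrm i\varphi x}dx\ne0$ for $|\varphi|\le\pi$.

Put $\hat g_\tau(\varphi)=\sum_ng(n+\tau)e^{\mathrm in\varphi}$. The last integral equals $\int_0^1e^{\mathrm i\varphi\tau}\hat g_\tau(\varphi)\,d\tau$. By compactness, there is a finite set $\mathcal F$ such that the functions $\hat g_\tau$, $\tau\in\mathcal F$, have no common real zero. Define real sequences $a_\tau$ by

$$\hat a_\tau(\varphi)=\frac{\hat g_\tau(-\varphi)}{\sum_{\tau'\in\mathcal F}\hat g_{\tau'}(\varphi)\hat g_{\tau'}(-\varphi)}.$$

These functions are holomorphic in a strip, so the sequences decay exponentially. They satisfy $\sum_\tau\hat g_\tau\hat a_\tau=1$. Since $\hat g_\tau(0)=1$, each $a_\tau$ sums to $1/|\mathcal F|$. Choose $\nu_0>0$ so that

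$$\sum_j|a_\tau(j)|\big(e^{2\nu_0|j|}-1\big)\le\frac1{2|\mathcal F|}\qquad(\tau\in\mathcal F).\tag{13}$$

Extend a sequence on $\{0,\dots,m-1\}$ to $\mathbb Z$ by multiplying its end values by $e^{-\nu_0}$ at each outward step. Let $\mathcal A$ be the linear map that extends $\Delta$ in this way and returns $(a_\tau*\Delta)_p$ for $-m\le p\le2m$. Let

$$(\mathcal RG)_n=\sum_{p,\tau}\big(V_{p,\tau}(n)-V_{p,\tau}(n+1)\big)G_{p,\tau}.$$

With exact profiles and all $p\in\mathbb Z$, the composition $\mathcal R\mathcal A$ would be the identity. By (4) and exponential decay, $\mathcal R\mathcal A-I$ is a real $m\times m$ matrix whose absolute row sums are $O(m^{-5})$.

Set $\tilde\Delta=(\mathcal R\mathcal A)^{-1}\Delta$ and $G=\mathcal A\tilde\Delta$. Then $\mathcal RG=\Delta$. By (5), $\tilde\Delta_n=(1\pm O(m^{-2}))\Delta_n$. Consecutive terms of the extended sequence $\tilde\Delta$ are therefore within a factor $e^{2\nu_0}$ of each other. Now (13) gives

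$$G_{p,\tau}=(1\pm\tfrac12)\,\tilde\Delta_p/|\mathcal F|.$$

This proves positivity and the bound on $G_{p,\tau}$.

It remains to bound $\sum V_{p,\tau}(m)G_{p,\tau}$. The errors in (4) contribute at most $O(m^{-2})\Delta_{m-1}$. For $p\ge m$, the matrices $\tilde\Delta_p$ decay geometrically. For $p<m$, the factor $v(m-p+\tau)$ decays faster than any exponential in $m-p$, while $\tilde\Delta_p\preceq2e^{2\nu_0(m-p)}\Delta_{m-1}$. The sum is thus at most $C_1\Delta_{m-1}$. ∎

## Appendix B. Proof of Lemma 4

We first build a real trajectory along which the cost is constant. We then perturb it so that the cost decreases at a prescribed rate. Finally, we show that this decrease survives when the parameters are slightly complex.

Fix $\nu\in(0,1/10)$, to be chosen in terms of $\nu_0$. Constants $C$ and implicit constants depend only on $\nu$. Set

$$\ell_0=\lceil8\log_2m\rceil,\qquad n_0=p-\ell_0.$$

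The trajectory starts at $n=-2m$. Label the $k$ coordinates by a symbol $\star$ and the integers $-2m,\dots,2m$. A step $n<n_0$ is called *mixing*, and it couples coordinates $\star$ and $n$. An integer coordinate $j$ is *mixed* at time $n$ if $j<\min(n,n_0)$.

### B.1 A Trajectory with Constant Cost

For a parameter $a\ge0$, put

$$\xi=\tanh a,\qquad\lambda=1-\xi^2,\qquad\psi=\sqrt{\frac{2+\xi}{2(1+\xi)}},\qquad\tan\phi=(1+\xi)\psi,$$

so that $\pi/4\le\phi\le\pi/3$. Define

$$\bar M=\begin{pmatrix}(1+\lambda)/2&-\xi\psi\\ \xi\psi&1\end{pmatrix},\qquad U=\begin{pmatrix}\cos\phi&\sin\phi\\-\sin\phi&\cos\phi\end{pmatrix}.$$

Direct multiplication gives

$$\bar M^T\binom1{\tan\phi}=\binom{1+\xi}{\psi},\qquad\bar M\binom{1+\xi}{\lambda\psi}=\binom1{\tan\phi},\qquad\det\bar M=1+\frac{\xi^2}{2(1+\xi)}\le\frac54.$$

Consequently,

$$U\bar M\operatorname{diag}(\lambda^{-1},1)\bar M^TU^T=\operatorname{diag}\big(\lambda^{-1},(\det\bar M)^2\big).\tag{14}$$

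We define $\Lambda_n=\operatorname{diag}(\lambda_{j,n})$, $\bar M_n$ and $U_n$ as follows. Initially, $\lambda_{\star,-2m}=\lambda$ and all other diagonal entries are one.

- In a mixing step, $\bar M_n$ and $U_n$ equal $\bar M$ and $U$ on $(\star,n)$. The corresponding entries of $\Lambda_{n+1}$ are $\lambda$ and $(\det\bar M)^{-2}$.
- On every coordinate not being coupled, $U_n$ is the identity, $\bar M_n$ equals $(1+\lambda_{j,n})/2$, and $\lambda_{j,n+1}=4\lambda_{j,n}/(1+\lambda_{j,n})^2$.

Then $\bar M_n+\bar M_n^T-I=\Lambda_n$. Put $O_{-2m}=I$, $O_{n+1}=U_nO_n$, and

$$\Phi_n=\Lambda_{n+1}^{1/2}U_n\bar M_n\Lambda_n^{-1/2},\qquad\Psi_n=\Lambda_{n+1}^{1/2}U_n\Lambda_n^{1/2},\qquad S_n=I-\Lambda_n^{1/2}\bar M_n^{-1}\Lambda_n^{1/2}.$$

By (14), $\Phi_n$ is orthogonal, so $\Phi_n^T\Psi_n=I-S_n$. Also $\|S_n\|\le1$, because

$$I-S_n^TS_n=\Lambda_n^{1/2}\bar M_n^{-T}\bar M_n^{-1}\Lambda_n^{1/2}.$$

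Outside the coupled block, $\Phi_n$ is the identity and $S_{jj}=(1-\lambda_{j,n})/(1+\lambda_{j,n})$. On that block,

$$\Phi_n=\begin{pmatrix}\mathsf c&\mathsf s\\-\mathsf s&\mathsf c\end{pmatrix},\qquad\mathsf c=(1+\xi)\cos\phi,\qquad\mathsf s=\sqrt\lambda\,\psi\cos\phi,\qquad\frac{3\lambda}{16}\le\mathsf s^2\le\frac\lambda2.$$

There, the off-diagonal entries of $S_n$ and $\Psi_n$ are $O(\sqrt\lambda)$, and $S_{\star\star}=1+O(\lambda)$. We will repeatedly use the identity

$$\operatorname{diag}(b_1,b_2)-\Phi_n^T\operatorname{diag}(b_1,b_2)\Phi_n=(b_1-b_2)\begin{pmatrix}\mathsf s^2&-\mathsf{cs}\\-\mathsf{cs}&-\mathsf s^2\end{pmatrix}.\tag{15}$$

Let $\ell=\max(n-n_0,0)$ and $\ell_*=\log_4(1/\lambda)$. All the formulas extend holomorphically to discs $|a-a_0|\le r_0$ about real $a_0\ge0$, for a small constant $r_0$. In estimates, $\lambda$ and $\ell_*$ are evaluated at $a_0$.

On such a disc, $\xi$ changes by $O(r_0\lambda)$, and so do $\psi$ and $\phi$. For mixed coordinates,

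$$|S_{jj}|\le\tfrac14,\qquad|1-\lambda_{j,n}|\le C2^{j-n}.\tag{16}$$

Indeed, just after mixing, $\lambda_{j,n}$ is close to the interval $[16/25,1]$, and subsequently $1-\lambda_{j,n+1}=S_{jj}^2$. For the coordinate $\star$,

$$\operatorname{Re}\lambda_{\star,n}>0,\qquad|\lambda_{\star,n}|\asymp\lambda4^{\min(\ell,\ell_*)},\qquad|1-\lambda_{\star,n}|\le C2^{\ell_*-\ell}.\tag{17}$$

To see this, solve the scalar recursion:

$$\sqrt{\lambda_{\star,n}}=\frac{1-b^{2^\ell}}{1+b^{2^\ell}},\qquad b=\tanh^2(a/2).$$

If $a_0\le1$, then $|b|\le1/4$ and (17) follows. If $a_0\ge1$, the expression equals $\tanh(2^\ell x)$ with $x=-\log\tanh(a/2)$. Here $|x|\asymp\sqrt\lambda$ and $\arg x=O(r_0)$, which again gives (17).

### B.2 Making the Cost Decrease

Let $w(x)=1/(1+\nu^2x^2)$. Define $W_n=\operatorname{diag}(w_{j,n})$ by

$$w_{j,n}=w(n-j)\quad(j\ne\star),\qquad w_{\star,n}=\frac\lambda{\lambda+\nu}\,w(\ell)+\nu\,w(n-n_0-\ell_*).$$

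For real $a$, we have $W_n\preceq2I$ and $e^{-\nu}W_n\preceq W_{n+1}\preceq e^\nu W_n$. On a disc as above, each weight is bounded by a constant times its value at $a_0$. We use those real values in estimates.

Set $X_{-2m}=0$ and

$$X_{n+1}=\Phi_n\Big(\tfrac12(S_nX_n+X_nS_n^T)-W_n\Big)\Phi_n^T.\tag{18}$$

Write $x_n$ for the $(\star,\star)$ entry of the symmetric matrix $X_n$.

**Lemma 6.** *For sufficiently small $r_0$, the following bounds hold on each disc.*

(a) *If $j$ is mixed, and $j'$ is $\star$ or was mixed after $j$, then $|(X_n)_{jj'}|\le C\sqrt\lambda\,(2/3)^{n-j}$. Apart from symmetry, there are no other off-diagonal entries.*

(b) *$(X_n)_{jj}=O(w_{j,n})$ for $j\ne\star$.*

(c) *$x_n=O(1)$, and both $x_{n+1}-x_n$ and $\lambda_{\star,n}x_n$ are $O(w_{\star,n})$.*

**Proof.** A coordinate that has not been mixed has no off-diagonal entries. Its diagonal entry is $-w_{j,n-1}$, or zero at the initial time. Thus the coupled block of $X_n$ is diagonal before each mixing step.

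In such a step, (18) gives

$$x_{n+1}=\varsigma x_n+O(w_{\star,n}),\qquad\varsigma=\mathsf c(\mathsf cS_{\star\star}+\mathsf sS_{n\star})=1+O(\lambda).$$

At $a_0$, we have $|\varsigma|\le\mathsf c\le1-3\lambda/32$. The coefficient $\varsigma$ is holomorphic in $\xi$ near $[0,1]$. Hence $|\varsigma|\le1-\lambda/16$ on a small disc. The weight $w_{\star,n}$ is at most $\lambda/\nu$ plus a sequence with bounded sum, so $x_n=O(1)$. Since $w_{\star,n}\ge\lambda/2$, part (c) follows for mixing steps.

For $n\ge n_0$, the recursion is $x_{n+1}=S_{\star\star}x_n-w_{\star,n}$. Here $|S_{\star\star}|\le1$ and the weights have bounded sum, so $x_n$ remains bounded. If $\ell\le\ell_*+1$, then (17) gives $\lambda_{\star,n}=O(w_{\star,n})$. For larger $\ell$, the last bound in (17) and the recursion give $x_n=O(w_{\star,n})$. Since $1-S_{\star\star}=O(|\lambda_{\star,n}|)$, this proves (c).

A mixing step creates a $(\star,n)$ entry of size $O(\sqrt\lambda)$ and an $(n,n)$ entry of size $O(1)$. For a previously mixed $j$, the entries of column $j$ in the coupled block are multiplied by $\Phi_n(S_n+S_{jj}I)/2$, restricted to that block. This matrix has norm at most $5/8$ at $a_0$, and at most $2/3$ on a small disc. Every other off-diagonal entry is multiplied by $(S_{jj}+S_{j'j'})/2$, which also has modulus at most $2/3$. This proves (a).

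After mixing, $(X_{n+1})_{jj}=S_{jj}(X_n)_{jj}-w_{j,n}$. Part (b) follows from (16). ∎

Our two-parameter family is

$$\mathcal M_n(a,\beta)=O_n^T\check M_nO_n,\qquad\check M_n=\bar M_n+\frac\beta2\Lambda_n^{1/2}X_n\Lambda_n^{1/2},\tag{19}$$

with all matrices on the right evaluated at $a$. Set $\mathcal T_{-2m}=I$ and $\mathcal T_{n+1}=\mathcal M_n\mathcal T_n$. Define $\mathcal G_n$ and $\mathcal D_n$ as in Lemma 4.

### B.3 Complex Parameters

Fix $a_0\ge0$. In this subsection and the next, $\Lambda_n,O_n,\bar M_n,\Phi_n,\Psi_n,W_n$ are evaluated at $a_0$ unless an argument is shown.

Call $A$ *$W$-bounded* if $\|W_n^{-1/2}AW_n^{-1/2}\|\le C$. Call it a *multiplier* if both $W_n^{1/2}AW_n^{-1/2}$ and $W_n^{-1/2}AW_n^{1/2}$ have norm at most $C$. A product of a multiplier and a $W$-bounded matrix, in either order, is $W$-bounded.

Bounded diagonal matrices and $W$-bounded matrices are multipliers. So are $\Phi_n$ and $\Psi_n$, because $w_{\star,n}\ge\lambda/2$ in mixing steps. Replacing $W_n$ by $W_{n+1}$ only changes the constants.

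Define

$$\mathcal P_n(a,\beta)=\Lambda_n^{-1/2}\big(O_n\mathcal M_n(a,\beta)O_n^T-\bar M_n\big)\Lambda_n^{-1/2}.$$

**Lemma 7.** *For $|a-a_0|,|\beta|\le r_0$, the matrix $\mathcal P_n$ equals $\pi_ne_\star e_\star^T$ plus a $W$-bounded matrix, where*

$$\pi_n=O(1),\qquad\pi_{n+1}-\pi_n=O(w_{\star,n}),\qquad\lambda_{\star,n}\pi_n=O(w_{\star,n}).\tag{20}$$

**Proof.** Put $J=O_nO_n(a)^T$, so that $J^{-1}=J^T$. The matrix inside the definition of $\mathcal P_n$ is

$$(\check M_n-\bar M_n)+(J\check M_nJ^{-1}-\check M_n).$$

*The first term.* Let $\pi_n$ be its $(\star,\star)$ entry after normalization by $\Lambda_n^{-1/2}$ on both sides. The remaining normalized entries form a $W$-bounded matrix. This follows from (16), Lemma 6(a,b), and the fact that $\xi\psi$ changes by $O(\lambda)$.

With $b_n=\lambda_{\star,n}(a)/\lambda_{\star,n}(a_0)$, we have $2\pi_n=b_n-1+\beta b_nx_n$. The sequence $b_n$ is bounded and is constant during mixing. Afterwards,

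$$\frac{b_{n+1}}{b_n}=\Big(\frac{1+\lambda_{\star,n}(a_0)}{1+\lambda_{\star,n}(a)}\Big)^2.$$

At all times, (17) gives $\lambda_{\star,n}(a)-\lambda_{\star,n}(a_0)=O(w_{\star,n})$. Together with Lemma 6(c), this proves (20).

*The second term.* Give an integer coordinate $j$ the position $\bar j=j$, and give $\star$ the position $\min(n,n_0)$. Multiplying the plane rotations shows that a path through $b$ intermediate mixing steps contributes $\cos^b\phi$ to an entry of $O_n(a)$, times at most two bounded factors. Since $|\cos\phi|\le3/4$ and $\phi$ changes by $O(\lambda)$,

$$|(J-I)_{jj'}|\le C\lambda(4/5)^{|\bar j-\bar j'|}.\tag{21}$$

The rows and columns of $J-I$ at integer coordinates that are not yet mixed vanish.

Let $\bar W=\operatorname{diag}(w(n-\bar j))$ and $\bar\ell=\min(\ell,\ell_*)$. Estimates (16) and (17) and Lemma 6 give

$$\|\bar W^{-1/2}(\check M_n-I)\bar W^{-1/2}\|\le C(1+\bar\ell^2).$$

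Here we used $w(x-y)\le2(1+y^2)w(x)$. The same inequality and (21) give $\|\bar W^{\pm1/2}(J-I)\bar W^{\mp1/2}\|\le C\lambda$. The second term is $A=[J-I,\check M_n-I]J^{-1}$, where brackets denote the commutator. Hence

$$\|\bar W^{-1/2}A\bar W^{-1/2}\|\le C\lambda(1+\bar\ell^2).$$

We have $\lambda(1+\bar\ell^2)\le C$ and

$$\lambda_{\star,n}w_{\star,n}\ge C^{-1}\lambda^24^{\bar\ell}w(\ell).\tag{22}$$

These inequalities show that $\Lambda_n^{-1/2}A\Lambda_n^{-1/2}$ is $W$-bounded, except possibly for its $(\star,\star)$ entry.

For that entry, replacing the final $J^{-1}$ by $I$ changes $A_{\star\star}$ by $O(\lambda^2(1+\bar\ell^2)w(\ell))$, which is acceptable by (22). In the $(\star,\star)$ entry of the commutator, the diagonal terms cancel, and only mixed coordinates contribute. By Lemma 6(a), their sum is

$$O\big(\lambda\sqrt{\lambda\lambda_{\star,n}}\,(2/3)^\ell\big)=O(\lambda_{\star,n}w_{\star,n}).$$

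Thus the entire normalized second term is $W$-bounded. ∎

Take independent parameters $(a',\beta')$ in the same range, and put $\mathcal P_n'=\mathcal P_n(a',\beta')^T$. Define

$$Y_n=I+\mathcal P_n+\mathcal P_n'-(\Phi_n^T+\mathcal P_n'\Psi_n^T)(I+\mathcal P_{n+1}+\mathcal P_{n+1}')(\Phi_n+\Psi_n\mathcal P_n).$$

By (20), $\Psi_n\mathcal P_n$ is $W$-bounded. By (15) and (20), so is $\mathcal P_n-\Phi_n^T\mathcal P_{n+1}\Phi_n$. Expanding the product shows that $Y_n$ is $W$-bounded, uniformly in its four complex parameters.

When $a=a'=a_0$ and $\beta'=\beta$, we have $\mathcal P_n=\mathcal P_n'=\beta X_n/2$. Then $Y_n$ vanishes at $\beta=0$, and by (18) its derivative there is

$$\tfrac12(S_nX_n+X_nS_n^T)-\Phi_n^TX_{n+1}\Phi_n=W_n.$$

Now take $(a',\beta')=(\bar a,\bar\beta)$ and $a_0=\operatorname{Re}a$. Cauchy's estimates give, for $|\operatorname{Im}a|,|\beta|\le r_0/2$,

$$\big\|W_n^{-1/2}Y_nW_n^{-1/2}-(\operatorname{Re}\beta)I\big\|\le C\big(|\operatorname{Im}a|+|\operatorname{Im}\beta|+|\beta|^2\big).\tag{23}$$

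Since $\mathcal P_n(a_0,0)=0$, they also give

$$\|\mathcal P_n\|+\|W_n^{-1/2}\Psi_n\mathcal P_nW_n^{-1/2}\|\le C(|\operatorname{Im}a|+|\beta|).\tag{24}$$

With $\hat{\mathcal T}_n=\Lambda_n^{1/2}O_n\mathcal T_n$, the definitions yield

$$\hat{\mathcal T}_{n+1}=(\Phi_n+\Psi_n\mathcal P_n)\hat{\mathcal T}_n,\qquad\mathcal G_n=\hat{\mathcal T}_n^{\mathsf H}(I+\mathcal P_n+\mathcal P_n^{\mathsf H})\hat{\mathcal T}_n,\qquad\mathcal D_n=\hat{\mathcal T}_n^{\mathsf H}Y_n\hat{\mathcal T}_n.\tag{25}$$

### B.4 Proof of Parts (i) and (ii)

Define $a_*$ by $\operatorname{sech}a_*=\tanh2^{\tau-\ell_0-1}$. For large $m$, the number $\lambda_*=\operatorname{sech}^2a_*$ lies in $[m^{-17},m^{-16}]$. For a small constant $\epsilon$, put $\theta=\epsilon^2$ and substitute

$$a(s)=\log\frac{s+1}{s+e^{-a_*}},\qquad\beta(s)=\frac{\epsilon s}{(s+e^{-a_*})(s+1)}$$

in (19). In the sector $|\arg s|<2\theta$,

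$$0\le\operatorname{Re}a\le a_*,\qquad\frac\epsilon4\min(|s|,|s|^{-1})\le|\beta|\le\epsilon,\qquad\arg\beta=O(\theta).$$

Moreover, $s\,da/ds=-(1-e^{-a_*})\beta/\epsilon$. Integrating along a circular arc gives $|\operatorname{Im}a|\le C\epsilon|\beta|$. Equations (23)–(25) now imply

$$\mathcal G_n=(1\pm C\epsilon)\hat{\mathcal T}_n^{\mathsf H}\hat{\mathcal T}_n,\qquad\mathcal D_n=(1\pm C\epsilon)|\beta|\,\hat{\mathcal T}_n^{\mathsf H}W_n\hat{\mathcal T}_n.\tag{26}$$

*Slow variation.* In a mixing step,

$$w_{n,n}=1,\qquad w_{\star,n}\ge\frac\lambda{\lambda+\nu},\qquad|w_{\star,n}-1|\le\frac{3\nu}{\lambda+\nu}.$$

By (15), $\Phi_n^TW_n\Phi_n=(1\pm6\sqrt\nu)W_n$. In other steps $\Phi_n=I$. Hence (24)–(26) give

$$\mathcal D_{n+1}=\big(1\pm(10\sqrt\nu+C\epsilon)\big)\mathcal D_n.$$

Choose $\nu$ and then $\epsilon$ small enough that these factors lie between $e^{-\nu_0/2}$ and $e^{\nu_0/2}$.

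*Total decrease.* Put $w'_n=w_{\star,n}-\mathbf 1_{n<n_0}\lambda/(\lambda+\nu)$. Let a constant $b$ bound $\sum_nw'_n$ and every $\sum_nw_{j,n}$ with $j\ne\star$. Define bounded diagonal matrices $\Xi_n$ by

$$(\Xi_n)_{\star\star}=b+\frac{11}\nu+\sum_{n'\ge n}w'_{n'},\qquad(\Xi_n)_{jj}=\Big(4b+\frac{22}\nu\Big)\mathbf 1_{n\le j}+\sum_{n'\ge n}w_{j,n'}.$$

In a mixing step, $(\Xi_{n+1})_{\star\star}-(\Xi_{n+1})_{nn}$ lies in $[11/\nu,\,2b+11/\nu]$. The last matrix in (15) dominates $\operatorname{diag}(\mathsf s^2/2,-2)$. It follows that, for every step,

$$\Xi_n-\Phi_n^T\Xi_{n+1}\Phi_n\succeq W_n.$$

By (24), replacing $\Phi_n$ with $\Phi_n+\Psi_n\mathcal P_n$ leaves at least $W_n/2$ on the right when $\epsilon$ is small. Telescoping and using (26), we obtain

$$\sum_n\mathcal D_n\preceq C\epsilon\,\mathcal G_{-2m}.$$

For small $\epsilon$, this gives $\frac12\mathcal G_{-2m}\preceq\mathcal G_n\preceq\mathcal G_{-2m}$.

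Since $\lambda_*I\preceq\Lambda_n\preceq I$, equation (26) now bounds $\mathcal T_n^{\pm1}$ and $\mathcal G_n^{-1}$ by powers of $m$. Also $C^{-1}m^{-2}I\preceq W_n\preceq2I$ on the relevant time interval. Therefore

$$C^{-1}m^{-2}|\beta|\,\mathcal G_{-2m}\preceq\mathcal D_n\preceq C|\beta|\,\mathcal G_{-2m}.$$

After decreasing $\epsilon$ in terms of $\epsilon_0$, this proves (ii).

By Lemma 7 and Cauchy's estimates, $\mathcal M_n(a,\beta)$ has bounded norm and bounded derivatives in the region used. We have $\mathcal M_n(0,0)=I$, and both $a(s)$ and $\beta(s)$ are $O(1/|s|)$ for large $|s|$. Thus $\mathcal M_n-I=O(1/\langle s\rangle)$. Summing $\mathcal T_{n+1}-\mathcal T_n=(\mathcal M_n-I)\mathcal T_n$ completes the proof of (i).

### B.5 Proof of Part (iii)

Let $\mathcal M_n^\circ=\mathcal M_n(a_*,0)$. For small $s>0$, both $a(s)-a_*$ and $\beta(s)$ are $O(se^{a_*})$. This gives the required bound on $\mathcal M_n(s)-\mathcal M_n^\circ$.

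Evaluate all matrices at $a_*$, and put $\hat y_n=\Lambda_n^{1/2}O_ny_n^\circ$. Since $I-\bar M_n^T=\bar M_n-\Lambda_n$, the recursion in (iii) becomes

$$\hat y_{n+1}=\Phi_nS_n\hat y_n.$$

It is nonexpansive, so the transition matrices for $y_n^\circ$ have norm at most $\lambda_*^{-1/2}$. The quadratic form in (iii) is $\|\hat y_n\|^2$.

Start with $\hat y_{-2m}=e_\star$, so that $\|y_0^\circ\|\le\lambda_*^{-1/2}$. Each mixing step sends $e_\star$ to $e_\star+O(\sqrt{\lambda_*})$. Hence $\hat y_n=e_\star+O(m^{-7})$ for $n\le n_0$. On this range, $v(n-p+\tau)=1+O(\lambda_*)$.

Put $x=2^{\tau-\ell_0}$. At step $n_0+j$, we have $\lambda_{\star,n}=\tanh^2(2^{j-1}x)$, so $e_\star$ is multiplied by $1/\cosh(2^jx)$. The product of the first $\ell$ factors is

$$\frac{2^\ell\sinh x}{\sinh(2^\ell x)}=\big(1+O(x^2)\big)\frac{2^\ell x}{\sinh(2^\ell x)}.$$

For $n=n_0+\ell$, we have $2^\ell x=2^{n-p+\tau}$. The earlier error does not grow, and so

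$$\|\hat y_n\|^2=v(n-p+\tau)+O(m^{-7}).$$

This proves (iii) and completes the proof of Lemma 4. ∎
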